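\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ld}{\mathcal{L}^d}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dive}{\nabla\!\cdot}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}

\title[Confined Lagrangian flows without tangency]{CONFINED LAGRANGIAN FLOWS WITHOUT TANGENCY:\\
A SHARP LOGARITHMIC THRESHOLD FOR\\
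NO-FLUX CONTINUITY EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deterministic samplers for reflected diffusion models rely on a solution of a no-flux continuity equation being carried by a flow that stays in the domain. Cont proved this in Lipschitz domains for velocities that have bounded variation up to the boundary, are tangent to it, and have divergence bounded below. We remove the tangency hypothesis and allow infinite variation at the boundary: it suffices that the variation of the velocity at distance more than $r$ from the boundary be $o(\log(1/r))$. Almost every trajectory then stays in the open domain. The divergence bound is needed only for the compressibility constant, and the growth condition weakens further when the density vanishes at the boundary. The proof rests on an inequality that bounds the mass touching the boundary by the logarithmic growth rate of the variation.

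The threshold is sharp in every Lipschitz domain of dimension at least two. With growth $\eps\log(1/r)$, for any $\eps>0$, there may be uncountably many regular Lagrangian flows, or none. As an application, we justify the early-stopped probability-flow ODE for reflected diffusions with bounded gradient drift in every bounded Lipschitz domain. We also show that bounded variation up to the boundary can fail in this setting, even for reflected Brownian motion.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} continuity equation; no-flux condition; regular Lagrangian flow; Lipschitz domain; reflected diffusion; probability-flow ODE.

\tableofcontents

%=====================================================================
\section{Reflected diffusions, no-flux densities and confinement}\label{sec:intro}
%=====================================================================

\subsection{Deterministic sampling in a bounded domain}

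Reflected diffusion models \cite{LouErmon,Fishman} produce samples in a bounded domain $\Omega\subset\R^d$ by reversing the marginal densities $(p_t)$ of a process
\begin{equation}\label{eq:RSDE}
dX_t=f_t(X_t)\dd t+\sigma(t)\dd W_t-\nu(X_t)\dd L_t,\qquad X_0\sim\mu_0 .
\end{equation}
Here $\nu$ is the outer normal and $L_t$ the boundary local time. The reversal can be carried out with the probability-flow ODE
\begin{equation}\label{eq:PF}
\dot Z_t=v_t(Z_t),\qquad v_t=f_t-\tfrac12\sigma(t)^2\nabla\log p_t ,
\end{equation}
which has no reflection term. The only information available at the boundary is Eulerian: the flux $J=pv$ satisfies the \emph{no-flux continuity equation}
\begin{equation}\label{eq:NF}
\int_0^T\!\!\int_\Omega\big(p\,\partial_t\varphi+J\cdot\nabla\varphi\big)\dd x\dd t+\int_\Omega p_0\,\varphi_0\dd x=0
\qquad\text{for all }\varphi\in C_c^\infty([0,T)\times\R^d).
\end{equation}

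\subsection{From the no-flux condition to a confined flow}

Equation \eqref{eq:NF} constrains the net flux. It does not prevent mass from reaching the boundary and leaving it again along new trajectories. This leads to the question studied here:
\begin{center}
How regular must $v$ be near the boundary\\
for \eqref{eq:NF} alone to produce a unique confined flow?
\end{center}

Cont \cite[Theorem A]{Cont} gave an answer for bounded Lipschitz domains under five hypotheses:
\begin{itemize}
\item[(F0)] $(p,J)$ is a no-flux weak solution, with $p$ bounded (Definition \ref{def:NF});
\item[(F1)] $p>0$ a.e.\ in $(0,T)\times\Omega$;
\item[(F2)] $v=J/p$ lies in $L^1_tBV_\loc(\Omega)$, and in $L^1_tBV$ on a collar of $\partial\Omega$;
\item[(F3)] $D\cdot v_t\ll\Ld$ for a.e.\ $t$, and $[\dive v]^-\in L^1_tL^\infty(\Omega)$;
\item[(F4)] $\tr v_t\cdot\nu=0$ $\Hd$-a.e.\ on $\partial\Omega$, for a.e.\ $t$.
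\end{itemize}
The conclusion is that $v$ has a unique regular Lagrangian flow in $\bar\Omega$, with compressibility constant $\exp\int_0^T\|[\dive v_t]^-\|_\infty\dd t$, and that this flow transports $p_0$ to $p_t$. The proof extends $v$ by zero and applies the theory of DiPerna--Lions and Ambrosio \cite{DL,Amb04}. The collar condition and (F4) are what make the extension admissible. Whether the collar condition can be relaxed for the flow, and whether tangency is needed as a separate hypothesis, are left open in \cite[Remarks 3.5 and 4.9]{Cont}.

Some condition at the boundary is necessary. Crippa, Donadello and Spinolo \cite{CDS} proved uniqueness for the continuity equation with fields that are $BV$ up to the boundary, and showed that it can fail for bounded $BV_\loc$ fields with zero distributional normal trace. Crippa, De Rosa, Inversi and Nesi \cite{CDRIN} recovered uniqueness for bounded $BV_\loc$ fields with bounded divergence, provided the normal component vanishes at the boundary in a strong, Lebesgue sense. On the Lagrangian side, Ambrosio, Colombo and Figalli \cite{ACF} constructed a unique flow up to the time at which it approaches the boundary. The usual criteria for a flow to avoid a set go back to Aizenman \cite{Aiz}; see also \cite{MS}. They bound the flux towards the set. We make no assumption on the size of the normal velocity.

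\subsection{Main results}

Throughout, $\Omega$ is a bounded Lipschitz domain and $\delta(x)=\operatorname{dist}(x,\R^d\setminus\Omega)$. For $v\in L^1_tBV_\loc(\Omega)$ and $\beta\ge0$ put
\begin{equation}\label{eq:Lambda}
V_\beta(r):=\int_0^T\!\!\int_{\{\delta>r\}}\delta^\beta\dd|Dv_t|\dd t,
\qquad
\Lambda_\beta(v):=\limsup_{r\downarrow0}\frac{V_\beta(r)}{\log(1/r)} .
\end{equation}
The main case is $\beta=0$. Hypothesis (F2) makes $V_0$ bounded, whereas $\Lambda_0(v)=0$ only asks that $V_0(r)=o(\log(1/r))$.

A \emph{superposition} for $v$ is a finite measure on integral curves of $v$ in $\bar\Omega$. It is \emph{bounded} if its time marginals have uniformly bounded densities.

\begin{thmx}[Confined flow without tangency; Section \ref{sec:flow}]\label{thm:A}
Let $(p,pv)$ be a no-flux weak solution, where $v\in L^1((0,T);BV_\loc(\Omega;\R^d))$ and $D\cdot v_t\ll\Ld$ for a.e.\ $t$. Assume that
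\[
\Lambda_0(v)=0,
\]
or, more generally, that $p\le M\delta^\beta$ and $\Lambda_\beta(v)=0$ for some $\beta\ge0$ and $M>0$.
\begin{itemize}
\item[(i)] There is a Borel map $Z$ such that, for $p_0\Ld$-a.e.\ $x$, $Z(\cdot,x)$ is an integral curve of $v$ starting at $x$ and contained in the open set $\Omega$, and
\[
Z(t,\cdot)_\#(p_0\Ld)=p_t\Ld\qquad\text{for every }t\in[0,T].
\]
Each $Z(t,\cdot)$ is inverted, $p_0\Ld$-a.e., by a flow of the time-reversed ODE.
\item[(ii)] Every bounded superposition whose initial marginal is absolutely continuous with respect to $p_0\Ld$ is concentrated on the curves $Z(\cdot,x)$. In particular $Z$ is unique, and $p$ is the only no-flux weak solution with velocity $v$ and initial datum $p_0$.
\item[(iii)] Suppose also that $[\dive v]^-\in L^1_tL^\infty(\Omega)$, and that either \textup{(F1)} holds or $p_0>0$ a.e. Then $Z$ is the unique regular Lagrangian flow of $v$ in $\bar\Omega$, and
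\[
Z(t,\cdot)_\#(\Ld\llcorner\Omega)\le\exp\Big(\int_0^t\|[\dive v_s]^-\|_{\infty}\dd s\Big)\Ld .
\]
If instead $p_0\ge c>0$, then $Z$ is the unique regular Lagrangian flow without any bound on $\dive v$, with constant $\|p\|_\infty/c$.
\end{itemize}
\end{thmx}

Taking $\beta=0$ gives every conclusion of \cite[Theorem A]{Cont}, with (F4) deleted and the collar condition replaced by sublogarithmic growth. It also follows that (F4) is a consequence of (F0)--(F3); see Corollary \ref{cor:tangent}.

The new ingredient is the following estimate. It involves no positivity, no boundary trace and no hypothesis on the divergence.

\begin{thmx}[The mass that touches the boundary; Section \ref{sec:flow}]\label{thm:B}
Let $v\in L^1((0,T);BV_\loc(\Omega;\R^d))$, $\beta\ge0$ and $M>0$. Let $\eta$ be a superposition for $v$ whose time marginals are all at most $M\delta^\beta\Ld\llcorner\Omega$. Then
\begin{equation}\label{eq:contact}
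\boxed{\ \eta\big(\{\gamma:\ \gamma(t)\in\partial\Omega\text{ for some }t\in[0,T]\}\big)\ \le\ C(\Omega,\beta)\,M\,\Lambda_\beta(v).\ }
\end{equation}
\end{thmx}

The classical way to exclude contact is to follow $\log\delta$ along a trajectory, which requires control of the normal velocity. We replace $\delta(x)$ by a weighted amount $m_t(x)$ of \emph{mass} in a cone that has its vertex at $x$ and opens towards the boundary. This quantity vanishes on $\partial\Omega$. Since the mass moves with the flow, the derivative of $m$ along a trajectory involves only differences $v(x)-v(y)$, and these are controlled by $Dv$.

In dimension one, $m$ is the distribution function, which is conserved along trajectories \cite[Lemma 2.5]{Cont}. Estimating a logarithm through velocity differences follows Crippa and De Lellis \cite{CDL}. The main work is to do so with the total variation alone and with no lower bound on the density (Proposition \ref{prop:cone}).

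\subsection{Sharpness}

In Theorem \ref{thm:A}, $o(\log(1/r))$ cannot be replaced by any positive multiple of $\log(1/r)$, even if tangency is assumed again.

\begin{thmx}[Failure at logarithmic growth; Section \ref{sec:sharp}]\label{thm:C}
Let $d\ge2$, let $\Omega\subset\R^d$ be any bounded Lipschitz domain, and let $T,\eps>0$ and $\beta\ge0$. There are no-flux weak solutions $(p,pv)$ with $0<p\le M\delta^\beta$ a.e.\ and $\Lambda_\beta(v)\le\eps$, for which $v$ is smooth in $[0,T]\times\Omega$ and vanishes near every boundary point but one, with the following properties.
\begin{itemize}
\item[(i)] In a first example, uncountably many different flows of $v$ in $\bar\Omega$ transport $p_0$ to $p_t$. If $\beta=0$, then $\dive v$ is bounded and all of them are regular Lagrangian flows.
\item[(ii)] In a second example, for $\beta=0$, $\dive v$ is bounded and $v$ has no regular Lagrangian flow in $\bar\Omega$.
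\end{itemize}
\end{thmx}

\subsection{A mimicking theorem in Lipschitz domains}

For the variance-exploding and variance-preserving models, \cite[Corollary 5.4]{Cont} justifies the early-stopped ODE \eqref{eq:PF} in $C^{2,\alpha}$ domains, by Schauder estimates. In a Lipschitz domain the velocity of reflected Brownian motion can violate (F2), as we show in Proposition \ref{prop:notBV}. It does, however, always satisfy $V_0(r)=O(\sqrt{\log(1/r)})$ after early stopping. Theorem \ref{thm:A} therefore extends the justification to every bounded Lipschitz domain and to all drifts $f=-\frac12\sigma^2\nabla U$ with $U$ Lipschitz (Corollary \ref{cor:diff}). For such drifts this answers, at positive times, the question about bounded measurable drifts in \cite[Remark 5.3]{Cont}.

\subsection{Outline}

Section \ref{sec:prelim} collects the definitions and the interior theory that we quote. Theorems \ref{thm:B} and \ref{thm:A} are proved in Section \ref{sec:flow}, and Theorem \ref{thm:C} in Section \ref{sec:sharp}. Section \ref{sec:diff} treats reflected diffusions, and Section \ref{sec:disc} describes the limits of the results.

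%=====================================================================
\section{Definitions and preliminary results}\label{sec:prelim}
%=====================================================================

Velocity fields are Borel and are set equal to zero outside $\Omega$. Densities are also extended by zero. The notation $v\in L^1_tBV_\loc(\Omega)$ means that $\int_0^T\|v_t\|_{BV(\Omega')}\dd t<\infty$ for every open $\Omega'\Subset\Omega$. An \emph{integral curve} is an absolutely continuous $\gamma:[0,T]\to\bar\Omega$ with $\dot\gamma(t)=v_t(\gamma(t))$ for a.e.\ $t$. We write $e_t(\gamma)=\gamma(t)$.

\begin{definition}[{\cite[Definition 2.1]{Cont}}]\label{def:NF}
A \emph{no-flux weak solution} is a pair $(p,J)$ satisfying \eqref{eq:NF}, where $(p_t)_{t\in[0,T]}$ is a narrowly continuous and uniformly bounded family of probability densities on $\Omega$, and $J\in L^1((0,T)\times\Omega;\R^d)$.
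\end{definition}

By narrow continuity, a bound $p_t\le M\delta^\beta$ for a.e.\ $t$ holds for every $t$.

\begin{definition}\label{def:RLF}
A \emph{superposition} for $v$ is a finite nonnegative Borel measure $\eta$ on $C([0,T];\bar\Omega)$ concentrated on integral curves. It is \emph{bounded} if $(e_t)_\#\eta\le C\Ld$ for some $C$ and all $t$. A Borel map $Z:[0,T]\times\Omega\to\bar\Omega$ is a \emph{regular Lagrangian flow in $\bar\Omega$} if $Z(\cdot,x)$ is an integral curve starting at $x$ for a.e.\ $x$, and $Z(t,\cdot)_\#(\Ld\llcorner\Omega)\le C\Ld$ for some $C$ and all $t$.
\end{definition}

We use three known results. The first is the superposition principle \cite{Amb08}, applied to the zero extension of $p$ as in \cite[Proposition 6.2]{Cont}.

\begin{theorem}[Superposition]\label{thm:sup}
If $(p,pv)$ is a no-flux weak solution, there is a superposition $\eta$ for $v$ with $(e_t)_\#\eta=p_t\Ld$ for all $t\in[0,T]$.
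\end{theorem}

The other two are interior statements. In both, $v\in L^1_tBV_\loc(\Omega)$ and $D\cdot v_t=(\dive v_t)\Ld$ for a.e.\ $t$.

\begin{theorem}[Renormalisation \cite{Amb04}]\label{thm:ren}
Let $(u_t)_{t\in[0,T]}$ be a bounded, weakly continuous solution of $\partial_tu+\dive(uv)=0$ in $\Omega$. For $t<0$ set $u_t=u_0$ and $v_t=0$. Then for every $\Phi\in C^1(\R)$,
\[
\partial_t\Phi(u)+\dive\big(\Phi(u)v\big)=\big(\Phi(u)-u\Phi'(u)\big)\dive v
\qquad\text{in }\mathcal D'((-\infty,T)\times\Omega).
\]
\end{theorem}

If $u\ge0$, take $\Phi(u)=ku/(1+ku)$. Then $\Phi(u)-u\Phi'(u)=\Phi(u)^2$, and letting $k\to\infty$ gives
\begin{equation}\label{eq:support}
\partial_t\one_{\{u>0\}}+\dive\big(\one_{\{u>0\}}v\big)=\one_{\{u>0\}}\dive v .
\end{equation}

\begin{theorem}[Interior uniqueness {\cite[Theorem 3.4 and Remark 3.1]{ACF}}]\label{thm:ACF}
Let $\eta$ be a bounded superposition concentrated on curves contained in the open set $\Omega$. Then there is a Borel map $Z$ such that $\gamma=Z(\cdot,\gamma(0))$ for $\eta$-a.e.\ $\gamma$.
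\end{theorem}

%=====================================================================
\section{Flows that avoid the boundary}\label{sec:flow}
%=====================================================================

\subsection{The cone inequality}\label{sec:cone}

Fix a boundary point and take it as the origin. After a rotation there are $R>0$, $L\ge1$ and an $L$-Lipschitz function $\phi:\R^{d-1}\to\R$ with $\phi(0)=0$ such that the height $H(x):=x_d-\phi(x')$ satisfies
\[
\Omega\cap B_R=\{H>0\}\cap B_R,\qquad \frac{H}{2L}\le\delta\le H\quad\text{on }\Omega\cap B_R .
\]
The function $H$ is $2L$-Lipschitz on $\R^d$. Set $B':=B_{R/(14L)}$, $N:=2d+2$, and
\[
g(w):=w_d-2L|w'|,\qquad \Gamma:=\{g>0\},\qquad
\omega(w):=\frac{g(w)^+}{|w|},\qquad K(w):=\frac{\omega(w)^N}{|w|^{d-1}},
\]
with $\omega(0)=K(0)=0$. When $d=1$ the primed variables are absent. In this subsection and the next, $c$ and $C$ depend only on $d$, $L$ and $\beta$.

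The function $g$ is positively homogeneous, superadditive and $3L$-Lipschitz. For $w\in\bar\Gamma$ we have $|w'|\le w_d/(2L)$, so
\begin{equation}\label{eq:height}
w_d\ge\tfrac23|w|,\qquad H(x)-H(x-w)\ge w_d-L|w'|\ge\tfrac13|w| .
\end{equation}
Since $|x|+3|H(x)|<R/2$ on $B'$, it follows that
\begin{equation}\label{eq:local}
x\in B',\quad x-y\in\bar\Gamma,\quad H(y)\ge0\qquad\Longrightarrow\qquad y\in B_{R/2}.
\end{equation}

For a density $q$, the mass in the cone below $x$ is measured by $m(x)=(K*q)(x)$. The first lemma says that little of $q$ can sit where $m$ is small.

\begin{lemma}\label{lem:sparse}
Let $q\ge0$ be bounded with compact support, and let $m=K*q$. For every ball $B$ of radius $a$ and every $\mu\ge0$,
\[
\int_{B\cap\{m\le\mu\}}q\dd x\le C\mu\,a^{d-1}.
\]
In particular $m>0$ a.e.\ on $\{q>0\}$.
\end{lemma}

\begin{proof}
Let $f=q\one_{B\cap\{m\le\mu\}}$. Since $K*f\le m$, we have $\int f\,(K*f)\le\mu\int f$. Polar coordinates, followed by Fubini's theorem on the lines parallel to $e$, give
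\begin{align*}
\int f\,(K*f)&=\int_{S^{d-1}}\omega(e)^N\int_{\R^d}f(x)\int_0^\infty f(x-be)\dd b\dd x\dd e\\
&=\frac12\int_{S^{d-1}}\omega(e)^N\int_{e^\perp}\Big(\int_\R f(y+be)\dd b\Big)^2\dd y\dd e .
\end{align*}
The line integral vanishes unless $y$ lies in a ball of radius $a$ in $e^\perp$. By Cauchy--Schwarz, the right-hand side is at least $c\,a^{1-d}(\int f)^2$. Comparing the two bounds proves the lemma.
\end{proof}

The second lemma is the usual potential estimate for $u(x)-u(y)$, with paths chosen to respect the cone. For $x-y\in\Gamma$ let
\[
S(x,y):=\big\{z:\ x-z\in\Gamma,\ \ \omega(z-y)\ge\tfrac14\omega(x-y)\big\}.
\]

\begin{lemma}\label{lem:poincare}
If $x-y\in\Gamma$ and $u$ is $C^1$ near the closure of $S(x,y)$, then
\[
|u(x)-u(y)|\le\frac{C}{\omega(x-y)^{d}}\int_{S(x,y)}\big(|x-z|^{1-d}+|z-y|^{1-d}\big)|\nabla u(z)|\dd z .
\]
\end{lemma}

\begin{proof}
Let $w=x-y$, and let $D$ be the ball with centre $(x+y)/2$ and radius $g(w)/(12L)$. For $\xi\in D$,
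\[
g(x-\xi),\ g(\xi-y)\ge\tfrac14g(w),\qquad |x-\xi|,\ |\xi-y|\le|w| .
\]
We claim that the broken line from $y$ to $\xi$ to $x$, without its endpoints, lies in $S(x,y)$. On the first segment, $\omega(z-y)=\omega(\xi-y)\ge\omega(w)/4$ and $g(x-z)\ge g(x-\xi)>0$. On the second, $x-z$ is a positive multiple of $x-\xi$, while $g(z-y)\ge g(\xi-y)$ and $|z-y|\le|w|$. This proves the claim.

Integrate $\nabla u$ along $[\xi,x]$ and average over $\xi$ in polar coordinates about $x$. This gives
\[
\frac1{|D|}\int_D|u(x)-u(\xi)|\dd\xi\le\frac{|w|^d}{d\,|D|}\int_{S(x,y)}|x-z|^{1-d}|\nabla u(z)|\dd z .
\]
The same argument applies at $y$. Add the two bounds and use $|w|^d/|D|=C\omega(w)^{-d}$.
\end{proof}

\begin{proposition}[Cone inequality]\label{prop:cone}
Let $q$ vanish outside $\Omega\cap B_R$ and satisfy $0\le q\le H^\beta$ there, and let $m=K*q$. For $u\in BV_\loc(\Omega;\R^d)$ define
\begin{equation}\label{eq:G}
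G(x):=\int\frac{\omega(x-y)^{N-1}}{|x-y|^d}\,|u(x)-u(y)|\,q(y)\dd y .
\end{equation}
Then, with $\alpha:=1/(4(N+d+\beta))$, for every $r>0$,
\begin{equation}\label{eq:cone}
\int_{B'}\frac{q\,G}{m+r^{1+\beta}}\dd x\le C\int_\Omega\delta^\beta\min\{1,\delta/r\}^\alpha\dd|Du| .
\end{equation}
\end{proposition}

\begin{proof}
Write $\eps=r^{1+\beta}$ and $\varrho=\delta^\beta\min\{1,\delta/r\}^\alpha$.

\emph{Step 1: reduction to a pointwise bound.} The weight $\varrho$ is positive, bounded and continuous in $\Omega$. Mollify $u$ on a locally finite partition of unity, as in \cite[Theorem 3.9]{AFP}, with radii so small that $\varrho$ varies by a factor at most $2$ at the scale of each mollifier. This yields $u_k\in C^\infty(\Omega)$ with $u_k\to u$ a.e.\ and $\limsup_k\int\varrho|\nabla u_k|\le2\int\varrho\dd|Du|$. By Fatou's lemma we may assume that $u$ is smooth in $\Omega$.

Let $x\in B'$, $x-y\in\Gamma$ and $q(y)>0$. If $z$ lies in the closure of $S(x,y)$, then $H(z)\ge H(y)>0$ by \eqref{eq:height}, so $z\in\Omega\cap B_{R/2}$ by \eqref{eq:local}. Thus Lemma \ref{lem:poincare} applies. For $z\in S(x,y)$ we have
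\[
\omega(x-y)^{N-1-d}\le C\omega(z-y)^{N/2},\qquad |x-y|\ge\tfrac23\big(|x-z|+|z-y|\big),
\]
because $N-1-d=N/2$ and by \eqref{eq:height}. Moreover
\[
\frac{a^{1-d}+b^{1-d}}{(a+b)^d}\le\frac{2(ab)^{1-d}}{a+b}\qquad(a,b>0).
\]
By Fubini's theorem, the left-hand side of \eqref{eq:cone} is therefore at most $C\int_{\Omega\cap B_{R/2}}W|\nabla u|\dd z$, where
\[
W(z):=\int_{z+\Gamma}\frac{q(x)\,|x-z|^{1-d}}{m(x)+\eps}
\int\frac{q(y)\,\omega(z-y)^{N/2}\,|z-y|^{1-d}}{|x-z|+|z-y|}\dd y\dd x .
\]
It remains to prove that $W\le C\varrho$.

Fix $z\in\Omega\cap B_{R/2}$ and set $h=H(z)$. From now on $a$ and $b$ range over $2^{\mathbb Z}$, and $A_b:=\{y:\ b\le|y-z|<2b\}$.

\emph{Step 2: the mass below $z$.} Put
\[
\theta_b:=\frac{1}{h^\beta|A_b|}\int_{A_b}q(y)\,\omega(z-y)^N\dd y,\qquad s:=\sup_b\,b\,\theta_b .
\]
Where the integrand is nonzero, \eqref{eq:height} gives $0<H(y)\le h-|z-y|/3$, and hence $q(y)\le h^\beta$. Consequently $\theta_b\le1$, and $\theta_b=0$ for $b\ge3h$. If $s=0$ then $W(z)=0$. Otherwise the supremum is attained at some $b_*$, and
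\[
0<s\le b_*\le3h .
\]
By Cauchy--Schwarz,
\[
\int_{A_b}q(y)\,\omega(z-y)^{N/2}|z-y|^{1-d}\dd y\le Ch^\beta\,b\,\theta_b^{1/2}\le Ch^\beta(sb)^{1/2}.
\]
Since $\sum_b b^{1/2}/(a+b)\le Ca^{-1/2}$, we obtain
\begin{equation}\label{eq:Wsum}
W(z)\le Ch^\beta\sum_a\Big(\frac sa\Big)^{1/2}U_a,\qquad
U_a:=a^{1-d}\int_{A_a\cap(z+\Gamma)}\frac{q}{m+\eps}\dd x .
\end{equation}

\emph{Step 3: the same mass bounds $m$ from below above $z$.} Let $x\in A_a\cap(z+\Gamma)$, and let $y\in A_{b_*}$ with $z-y\in\Gamma$. Superadditivity gives $g(x-y)\ge g(z-y)\ge b_*\omega(z-y)$. Also $|x-y|\le2(a+b_*)$. With $n:=N+d-1$ we have $K(w)=(g(w)^+)^N|w|^{-n}$, so
\[
m(x)\ge c\,\frac{b_*^{N+d}\,h^\beta\,\theta_{b_*}}{(a+b_*)^{n}}
=c\,h^\beta s\Big(1+\frac a{b_*}\Big)^{-n}
\ge c\,h^\beta s\Big(1+\frac as\Big)^{-n}.
\]
Set $\kappa:=\min\{1,h^\beta s/\eps\}$ and take $c\le1$. Then
\begin{equation}\label{eq:lower}
m+\eps\ \ge\ \lambda_a:=c\,\kappa^{-1}h^\beta s\,(1+a/s)^{-n}\qquad\text{on }A_a\cap(z+\Gamma).
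\end{equation}
Indeed, if $\kappa=1$ this is the bound just proved, and if $\kappa<1$ then $\lambda_a\le\eps$.

\emph{Step 4: a logarithmic bound for $U_a$.} On $A_a$ we have $H\le h+4La\le Ch(1+a/s)$, since $s\le3h$. Hence
\[
\int_{A_a}q\le Ca^{d-1}Q_a,\qquad Q_a:=a\,h^\beta(1+a/s)^\beta .
\]
Write $(m+\eps)^{-1}=\int_{m+\eps}^\infty\mu^{-2}\dd\mu$. The last bound, \eqref{eq:lower} and Lemma \ref{lem:sparse} give
\begin{align*}
U_a&\le a^{1-d}\int_{\lambda_a}^\infty\Big(\int_{A_a\cap\{m\le\mu\}}q\Big)\frac{d\mu}{\mu^2}
\le C\int_{\lambda_a}^\infty\min\{\mu,Q_a\}\frac{d\mu}{\mu^2}\\
&\le C\log\Big(1+\frac{Q_a}{\lambda_a}\Big)
\le C\log\Big(1+\kappa\,\frac as\Big(1+\frac as\Big)^{n+\beta}\Big).
\end{align*}

\emph{Step 5: summation.} For $a\le s$ this gives $U_a\le C\kappa\,a/s$. For $a>s$, use $\log(1+X)\le X^\alpha/\alpha$ and $\alpha(n+\beta+1)=1/4$ to get $U_a\le C\kappa^\alpha(a/s)^{1/4}$. Both parts of the sum \eqref{eq:Wsum} are thus geometric, and $W(z)\le Ch^\beta\kappa^\alpha$. Finally,
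\[
\kappa\le\min\{1,3(h/r)^{1+\beta}\}\le3\min\{1,h/r\},\qquad h\le2L\delta(z).
\]
Hence $W(z)\le C\varrho(z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}

We may assume that $\Lambda_\beta(v)<\infty$. Restricting $\eta$ to curves of length at most $k$ preserves the hypotheses, and these restrictions increase to $\eta$ as $k\to\infty$. Writing $(e_t)_\#\eta=\rho_t\Ld$, we may therefore also assume that
\begin{equation}\label{eq:length}
\int_0^T\!\!\int|v_t|\,\rho_t\dd x\dd t<\infty .
\end{equation}
Finitely many balls $\frac12B'$ from Section \ref{sec:cone} cover $\partial\Omega$. It suffices to estimate $\eta(E)$, where $E$ is the set of curves that meet $\partial\Omega\cap\frac12B'$ for one such ball.

\emph{Step 1: the mass in the cone.} Choose $\zeta\in C_c^\infty(B_R;[0,1])$ equal to $1$ on $B_{R/2}$. The density $q_t:=\zeta\rho_t/M$ satisfies the hypotheses of Proposition \ref{prop:cone}. Put
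\[
m_t(x):=(K*q_t)(x)=\frac1M\int K\big(x-\tilde\gamma(t)\big)\,\zeta\big(\tilde\gamma(t)\big)\dd\eta(\tilde\gamma),
\]
and let $G_t$ be given by \eqref{eq:G} with $q=q_t$ and $u=v_t$. Since $K$ is locally integrable, $m_t\le m_*$ on $B'$ for a constant $m_*>0$ independent of $t$. By \eqref{eq:height} and Lemma \ref{lem:sparse}, for \emph{every} $t$,
\begin{equation}\label{eq:mzero}
m_t=0\ \text{ on }\partial\Omega\cap B',\qquad m_t>0\ \ \rho_t\Ld\text{-a.e.\ in }B' .
\end{equation}

\emph{Step 2: its variation along a trajectory.} We claim that if an integral curve $\gamma$ stays in $B'$ on $[t_1,t_2]$, then
\begin{equation}\label{eq:var}
\big|m_{t_2}(\gamma(t_2))-m_{t_1}(\gamma(t_1))\big|\le C\int_{t_1}^{t_2}G_t(\gamma(t))\dd t .
\end{equation}
The kernels $K_k(w):=K(w)\min\{1,k|w|\}^d$ are Lipschitz and increase to $K$. Their pointwise Lipschitz constant at $w\ne0$ is at most $C\omega(w)^{N-1}|w|^{-d}$, uniformly in $k$.

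Let $\tilde\gamma$ be another integral curve. The function $t\mapsto K_k(\gamma-\tilde\gamma)\zeta(\tilde\gamma)$ is absolutely continuous. The term $K_k(\gamma-\tilde\gamma)\nabla\zeta(\tilde\gamma)$ in its derivative vanishes: since $\tilde\gamma$ lies in $\bar\Omega$, we have $H(\tilde\gamma)\ge0$ whenever $\tilde\gamma\in B_R$, and \eqref{eq:local} applies. The derivative is zero a.e.\ on $\{\gamma=\tilde\gamma\}$, and elsewhere its modulus is at most
\[
C\,\frac{\omega(\gamma-\tilde\gamma)^{N-1}}{|\gamma-\tilde\gamma|^{d}}\,\big|v_t(\gamma)-v_t(\tilde\gamma)\big|\,\zeta(\tilde\gamma).
\]
Integrating in $t$ and against $M^{-1}d\eta(\tilde\gamma)$, and then letting $k\to\infty$, proves \eqref{eq:var}.

\emph{Step 3: the total cost.} Let $\eps=r^{1+\beta}$. Since $\min\{1,\delta/r\}^\alpha=\int_0^1\one_{\{\delta>r\xi^{1/\alpha}\}}\dd\xi$, Proposition \ref{prop:cone} yields, as $r\downarrow0$,
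\begin{equation}\label{eq:cost}
\begin{aligned}
I(r):=\int_0^T\!\!\int_{B'}\frac{G_t}{m_t+\eps}\,\rho_t\dd x\dd t
&\le CM\int_0^1V_\beta(r\xi^{1/\alpha})\dd\xi\\
&\le CM\big(\Lambda_\beta(v)+o(1)\big)\log\frac1r .
\end{aligned}
\end{equation}
In particular $I(r)$ is finite. As $m\le m_*$, the function $\one_{B'}(\gamma)G_t(\gamma)$ is integrable in time for $\eta$-a.e.\ $\gamma$. By \eqref{eq:var}, $m_t(\gamma(t))$ is then absolutely continuous on each compact interval on which $\gamma$ stays in $B'$.

\emph{Step 4: detecting contact.} For $0\le\mu\le m_*$ define
\[
F_\eps(\mu):=\frac1{\ell_\eps}\log\frac{m_*+\eps}{\mu+\eps},\qquad \ell_\eps:=\log\frac{m_*+\eps}{\eps}.
\]
Then $0\le F_\eps\le1$, $F_\eps(0)=1$, and $F_\eps(\mu)\to0$ as $\eps\downarrow0$ for each $\mu>0$. Take $\chi\in C_c^\infty(B';[0,1])$ equal to $1$ on $\frac12B'$. For $\eta$-a.e.\ $\gamma$ the function
\[
t\longmapsto\chi(\gamma(t))\,F_\eps\big(m_t(\gamma(t))\big)
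\]
is absolutely continuous on $[0,T]$. If $\gamma\in E$, it takes the value $1$, by \eqref{eq:mzero}. Its initial value plus its total variation is then at least $1$. Integrating against $\eta$ and using \eqref{eq:var}, we get
\[
\eta(E)\le\int\chi\,F_\eps(m_0)\,\rho_0\dd x
+\int_0^T\!\!\int|\nabla\chi|\,|v_t|\,F_\eps(m_t)\,\rho_t\dd x\dd t
+\frac{C\,I(r)}{\ell_\eps}.
\]
The first two terms tend to zero as $r\downarrow0$, by \eqref{eq:length}, \eqref{eq:mzero} and dominated convergence. Since $\ell_\eps\sim(1+\beta)\log(1/r)$, \eqref{eq:cost} gives $\eta(E)\le CM\Lambda_\beta(v)$. \qed

\subsection{Proof of Theorem \ref{thm:A}}

\emph{Step 1: existence and invertibility.} Let $\eta$ be the superposition given by Theorem \ref{thm:sup}. By Theorem \ref{thm:B}, it is concentrated on curves in the open set $\Omega$. Theorem \ref{thm:ACF} provides $Z$ with $\gamma=Z(\cdot,\gamma(0))$ for $\eta$-a.e.\ $\gamma$. Hence $Z(t,\cdot)_\#(p_0\Ld)=(e_t)_\#\eta=p_t\Ld$ for every $t$.

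For fixed $t>0$, the reversed curves $s\mapsto\gamma(t-s)$ form a bounded superposition for $-v_{t-s}$ on $[0,t]$. A second application of Theorem \ref{thm:ACF} gives a flow $Y$ of that field with $Y(s,Z(t,x))=Z(t-s,x)$ for $p_0\Ld$-a.e.\ $x$. This proves (i).

\emph{Step 2: uniqueness.} Let $\eta'$ be a bounded superposition with $(e_0)_\#\eta'\ll p_0\Ld$. For rational $\tau\in(0,T)$ let $\eta'_\tau$ be its restriction to $\{\gamma([0,\tau])\subset\Omega\}$. Apply Theorem \ref{thm:ACF} on $[0,\tau]$ to $\eta+\eta'_\tau$. The resulting map agrees with $Z$ at $p_0\Ld$-a.e.\ point. Therefore $\gamma=Z(\cdot,\gamma(0))$ on $[0,\tau]$ for $\eta'_\tau$-a.e.\ $\gamma$.

By continuity, $\eta'$-a.e.\ curve agrees with $Z(\cdot,\gamma(0))$ up to and including its first contact with $\partial\Omega$, or up to time $T$ if there is none. Since $Z(\cdot,\gamma(0))$ stays in $\Omega$, there is no contact. Applying this to a superposition of any other no-flux weak solution with datum $p_0$ completes the proof of (ii).

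\emph{Step 3: \textup{(F1)} implies $p_0>0$ a.e.} Use \eqref{eq:support} with $u=p$. For $t>0$ the indicator equals $1$ a.e., and for $t<0$ the field is zero. The two terms containing $v$ therefore cancel, and $\partial_t\one_{\{p>0\}}=0$ in $(-\infty,T)\times\Omega$. Hence $p_0>0$ a.e.

\emph{Step 4: compressibility.} Assume that $p_0>0$ a.e. The sets
\[
E_k:=\Big\{x:\ p_0(x)\ge\tfrac1k,\ \ \min_{t\in[0,T]}\delta(Z(t,x))\ge\tfrac1k\Big\}
\]
increase to a set of full measure in $\Omega$. Define $u^k$ by
\begin{equation}\label{eq:uk}
u^k_t\Ld:=Z(t,\cdot)_\#(\Ld\llcorner E_k).
\end{equation}
Then $u^k\le kp$. So $u^k$ is a bounded, narrowly continuous solution of the continuity equation, supported in $\{\delta\ge1/k\}$.

Suppose that $[\dive v]^-\in L^1_tL^\infty$. Theorem \ref{thm:ren} with $\Phi(u)=u^j$, $j\ge2$, gives
\[
\frac{d}{dt}\int(u^k_t)^j\dd x\le(j-1)\,\|[\dive v_t]^-\|_\infty\int(u^k_t)^j\dd x
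\qquad\text{in }\mathcal D'(-\infty,T).
\]
The integral equals $|E_k|$ for $t<0$. Apply Gronwall's lemma, take $j$-th roots and let $j\to\infty$. This gives $\|u^k_t\|_\infty\le\exp\int_0^t\|[\dive v_s]^-\|_\infty\dd s$ for a.e.\ $t$, and for every $t$ by narrow continuity. Letting $k\to\infty$ proves the bound in (iii). If instead $p_0\ge c$, then $Z(t,\cdot)_\#(\Ld\llcorner\Omega)\le c^{-1}p_t\Ld$ directly.

In either case $Z$ is a regular Lagrangian flow. Any other one pushes $\Ld\llcorner\Omega$ forward to a bounded superposition, and so coincides with $Z$ a.e.\ by (ii). \qed

\subsection{Tangency and normal traces}

\begin{corollary}[Tangency is a consequence of the other hypotheses]\label{cor:tangent}
If \textup{(F0)--(F2)} hold and $D\cdot v_t\ll\Ld$ for a.e.\ $t$, then \textup{(F4)} holds.
\end{corollary}

\begin{proof}
Theorem \ref{thm:A}(i) applies with $\beta=0$, and $p_0>0$ a.e.\ by Step 3 above. Let $u^k$ be as in \eqref{eq:uk}. Since $u^k$ is supported in $\{\delta\ge1/k\}$, identity \eqref{eq:support} for $u^k$ holds in all of $(0,T)\times\R^d$.

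The measures $Z(t,\cdot)_\#(p_0\Ld\llcorner E_k)$ are at most $\|p_0\|_\infty u_t^k\Ld$, and they increase to $p_t\Ld$. By (F1), $\one_{\{u^k>0\}}$ therefore increases a.e.\ to $\one_\Omega$. Under (F2), both $v$ and $\dive v$ are integrable on $(0,T)\times\Omega$. Passing to the limit gives $D\cdot(v_t\one_\Omega)=(\dive v_t)\Ld\llcorner\Omega$ for a.e.\ $t$. By the Gauss--Green formula \cite[Lemma 3.1]{Cont}, this means that $\tr v_t\cdot\nu=0$.
\end{proof}

\begin{remark}[Comparison with the flux criterion]\label{rem:flux}
The condition $\Lambda_\beta(v)=0$ enters Theorem \ref{thm:A} only by excluding contact. It can be replaced by the classical condition
\begin{equation}\label{eq:fluxcrit}
\liminf_{r\downarrow0}\frac1r\int_0^T\!\!\int_{\{0<\delta<r\}}[J\cdot\nabla\delta]^-\dd x\dd t=0 ,
\end{equation}
which is in the spirit of \cite{Aiz,CDRIN}. Indeed, $\min\{\delta,r\}$ drops by $r$ along any curve from $\{\delta\ge r\}$ to $\partial\Omega$. The following example shows that Theorem \ref{thm:B} cannot be reduced to \eqref{eq:fluxcrit}.

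Let $\Omega=(0,1)$ and $T=2\pi$. Take $0\le\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$, and set $\psi_j(x)=\psi(\log\log(1/x)-j)$ for $j\ge1$. Choose increasing integers $n_j$ with $\sum_jn_j^{-1}\|\psi_j\|_{C^2}\le\frac12$. Then
\[
p=1+\sum_{j\ge1}n_j^{-1}\sin(n_jt)\,\psi_j'(x),\qquad J=-\sum_{j\ge1}\cos(n_jt)\,\psi_j(x)
\]
is a no-flux weak solution, as one sees from the partial sums. It satisfies $\frac12\le p\le\frac32$ and $|J|\le1$. Near $0$ we have $|\partial_xv|\le C/(x\log(1/x))$, so $V_0(r)=O(\log\log(1/r))$. By Theorem \ref{thm:A}, $v$ has a unique regular Lagrangian flow, and it avoids the boundary. Yet for all small $x$,
\[
\int_0^{2\pi}J^+\dd t=\int_0^{2\pi}J^-\dd t\ge\frac12\int_0^{2\pi}J^2\dd t=\frac\pi2\sum_j\psi_j(x)^2\ge\frac\pi4 .
\]
Thus \eqref{eq:fluxcrit} fails, and the normal velocity does not vanish in the Lebesgue sense. Letting everything depend on $x_1$ gives the same example in $(0,1)^d$.
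\end{remark}

%=====================================================================
\section{A junction on the boundary}\label{sec:sharp}
%=====================================================================

To prove Theorem \ref{thm:C} we send mass into one boundary point along a sector and release it along another. The building block is the classical field $x/|x|^d$, whose variation grows logarithmically. It is used in \cite[Remark 1.5]{CDRIN}, where it is credited to Arroyo-Rabasa and to earlier sources, to separate pointwise from distributional normal traces.

\subsection{Construction of the field}

Assume that $0\in\partial\Omega$. Since $\Omega$ is Lipschitz, there are an open cap $\Sigma\subset S^{d-1}$ and $R>0$ such that the sector $\mathcal S=\{re:\ 0<r<3R,\ e\in\Sigma\}$ lies in $\Omega$ and $c|x|\le\delta(x)\le|x|$ on $\mathcal S$.

Choose nonnegative $a_+,a_-\in C_c^\infty(\Sigma)$ with disjoint supports and integral $1$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,R]$ and to $0$ on $[2R,\infty)$. Let $k(t)=t$ for part (i), and $k(t)=t^2/2$ for part (ii). For a small $\lambda>0$ define
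\begin{equation}\label{eq:junction}
v_t(re):=\lambda\,\psi(r)\,r^{1-d-\beta}\big(k'(t)a_+(e)-a_-(e)\big)\,e .
\end{equation}
This field is smooth on $[0,T]\times(\R^d\setminus\{0\})$ and vanishes near each point of $\partial\Omega\setminus\{0\}$. It satisfies $\delta^\beta|\nabla v|\le C\lambda|x|^{-d}$. Since $\{\delta>r\}\subset\{|x|>r\}$, we get $\Lambda_\beta(v)\le C\lambda$, which is at most $\eps$ for small $\lambda$. When $\beta=0$, the divergence $\dive v=\lambda\psi'(r)r^{1-d}(k'a_+-a_-)$ is bounded.

On $\mathcal S$ use the coordinate $s=r^{d+\beta}/(d+\beta)$. Then $|x|^\beta dx=ds\,de$, and the ODE reads
\begin{equation}\label{eq:sode}
\dot e=0,\qquad\dot s=\lambda\,\psi\,\big(k'(t)a_+(e)-a_-(e)\big).
\end{equation}
Define the incoming and outgoing sets
\[
I_t:=\{0<s\le\lambda t\,a_-(e)\},\qquad O_t:=\{0<s\le\lambda k(t)\,a_+(e)\},
\]
and take $\lambda$ so small that $I_T\cup O_T\subset B_R$. A point of $I_T$ reaches the origin at time $\tau=s/(\lambda a_-(e))$. All other points stay in $\Omega$ up to time $T$.

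Let $\varpi=|x|^\beta$ on $\mathcal S$ and $\varpi=\delta^\beta$ on $\Omega\setminus\mathcal S$. The classical flow at time $t$ is a bijection from $\Omega\setminus I_t$ onto $\Omega\setminus O_t$. Its Jacobian with respect to $\varpi\Ld$ lies between two positive constants, because the right-hand side of \eqref{eq:sode} is Lipschitz in $s$.

\subsection{Non-uniqueness and non-existence}

\begin{proof}[Proof of Theorem \ref{thm:C}]
\emph{Step 1: the flows.} Let $\Theta:\{a_->0\}\to\{a_+>0\}$ be a Borel map that pushes $a_-de$ forward to $a_+de$. Since $d\ge2$, both measures are nonatomic, so both are isomorphic to the uniform measure on a circle. Composing with rotations of that circle gives uncountably many such maps, no two of them equal a.e.

Let $Z^\Theta(\cdot,x)$ be the classical trajectory from $x$ until it reaches the origin. If it arrives at time $\tau$ from direction $e$, continue it in direction $\Theta(e)$ with
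\[
s(t)=\lambda\big(k(t)-k(\tau)\big)a_+(\Theta(e)),\qquad t\ge\tau .
\]
The radius is continuous, and it is smooth and monotone on each side of $\tau$. So the curve is absolutely continuous, and it is an integral curve of $v$. Different maps $\Theta$ give flows that differ on a set of positive measure.

\emph{Step 2: the density.} Set $p_0=c_0k'(\tau)\varpi$ on $I_T$ and $p_0=c_0\varpi$ on $\Omega\setminus I_T$, with $c_0$ chosen so that $\int p_0=1$. On $I_t$ we have $p_0\,dx=c_0\lambda k'(\tau)a_-(e)\dd\tau\dd e$ with $0<\tau\le t$. The map $\Theta$ turns this into $c_0\lambda k'(\tau)a_+(e)\dd\tau\dd e$. The substitution $s=\lambda(k(t)-k(\tau))a_+(e)$ then gives $c_0\,ds\,de$ on $O_t$. That is,
\[
Z^\Theta(t,\cdot)_\#(p_0\Ld\llcorner I_t)=c_0\,\varpi\Ld\llcorner O_t .
\]
The remaining mass moves with the classical flow. Hence $p_t\Ld:=Z^\Theta(t,\cdot)_\#(p_0\Ld)$ does not depend on $\Theta$, and $0<p_t\le Cc_0\delta^\beta$ a.e.\ in $\Omega$.

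The flux is integrable, since $|pv|\le C|x|^{1-d}$. Differentiating a test function along the curves of $Z^\Theta$ gives \eqref{eq:NF}. So $(p,pv)$ is a no-flux weak solution, and every $Z^\Theta$ transports it.

\emph{Step 3: part \textup{(i)}.} Take $k(t)=t$. Only the assertion for $\beta=0$ remains. In that case $p_0=c_0$ is constant, so $Z^\Theta(t,\cdot)_\#(\Ld\llcorner\Omega)=c_0^{-1}p_t\Ld\le C\Ld$. Every $Z^\Theta$ is thus a regular Lagrangian flow.

\emph{Step 4: part \textup{(ii)}.} Take $\beta=0$ and $k(t)=t^2/2$. Any integral curve starting in $I_t$ reaches the origin by time $t$. If it is not at the origin at time $t$, then it has solved \eqref{eq:sode} since its last visit there, so it lies in $O_t$. A regular Lagrangian flow with constant $C$ would therefore satisfy
\[
\lambda t=\Ld(I_t)\le C\,\Ld(O_t\cup\{0\})=\tfrac12C\lambda t^2\qquad\text{for all }t\in(0,T].
\]
This fails for small $t$.
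\end{proof}

\begin{remark}
In these examples the mass that touches the boundary is $c_0\lambda k(T)$, while $M\Lambda_\beta(v)\le Cc_0\lambda$ with $C$ independent of $\lambda$. So the linear dependence on $\Lambda_\beta$ in \eqref{eq:contact} is also optimal.
\end{remark}

%=====================================================================
\section{Mimicking reflected diffusions in Lipschitz domains}\label{sec:diff}
%=====================================================================

\subsection{The probability flow avoids the boundary}

Let $U$ be Lipschitz on $\bar\Omega$, let $\sigma$ be measurable and bounded between positive constants, and take $f_t=-\frac12\sigma(t)^2\nabla U$ in \eqref{eq:RSDE}. The choices $U=0$ and $U=|x|^2/2$ give the variance-exploding and variance-preserving models.

As usual in Lipschitz domains, the reflected process is defined through its Dirichlet form. Let $\mathcal A\ge0$ be the self-adjoint operator on $L^2(\Omega,e^{-U}dx)$ associated with $\int_\Omega\nabla h\cdot\nabla\varphi\,e^{-U}dx$ on $H^1(\Omega)$. Let $k_\tau$ be the kernel of $e^{-\tau\mathcal A}$ with respect to $e^{-U}dx$. The marginal densities are
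\begin{equation}\label{eq:marg}
p_t=e^{-U}h_{\tau(t)},\qquad h_\tau:=\int k_\tau(\cdot,y)\dd\mu_0(y),\qquad\tau(t):=\frac12\int_0^t\sigma^2 .
\end{equation}

We quote two facts about bounded Lipschitz domains.
\begin{itemize}
\item[(K)] The kernel $k_\tau$ is continuous on $\bar\Omega\times\bar\Omega$, and for $\tau$ in any bounded interval,
\[
c\,\tau^{-d/2}e^{-C|x-y|^2/\tau}\le k_\tau(x,y)\le C\,\tau^{-d/2}e^{-c|x-y|^2/\tau}.
\]
See \cite[Chapters 2--3]{GSC}. These bounds follow from volume doubling and the Poincar\'e inequality, which are unaffected by the weight $e^{-U}$.
\item[(N)] If $h\in H^1(\Omega)$ is a weak solution of $-\Delta h=F\in L^2(\Omega)$ with $\partial_\nu h=0$, then
\[
\int_\Omega\delta\,|\nabla^2h|^2\dd x\le C\|F\|_{L^2}^2 .
\]
This is the square-function form of the $H^{3/2}$ regularity theorem of Jerison and Kenig \cite{JK81,JK95}. After subtracting the Newtonian potential of $F$, it is their $L^2$ Neumann estimate combined with Dahlberg's area integral estimate \cite{Dahlberg}.
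\end{itemize}

\begin{corollary}[Early-stopped transport in Lipschitz domains]\label{cor:diff}
Let $\Omega$ be a bounded Lipschitz domain, $\mu_0$ any probability measure on $\bar\Omega$, and $0<t_0<T$. Then \eqref{eq:PF} has a unique regular Lagrangian flow on $[t_0,T]$. Almost every trajectory stays in the open set $\Omega$, and the flow transports $p_{t_0}$ to $p_t$ for every $t\in[t_0,T]$. The same holds for the reversed ODE, which transports $p_T$ to $p_t$.
\end{corollary}

\begin{proof}
Write $h=h_{\tau(t)}$. By (K), the semigroup property and the spectral theorem, uniformly for $t\in[t_0,T]$,
\[
c\le h\le C,\qquad\|\nabla h\|_{L^2}+\|\mathcal Ah\|_{L^2}\le C .
\]
By \eqref{eq:marg}, the velocity is $v=-\frac12\sigma^2\nabla h/h$ and the flux is $J=-\frac12\sigma^2e^{-U}\nabla h$. The weak form of $\partial_\tau h=-\mathcal Ah$ is exactly \eqref{eq:NF} on $[t_0,T]$.

Testing the form with $e^U\varphi$, for $\varphi\in H^1(\Omega)$, gives
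\[
\int_\Omega\nabla h\cdot\nabla\varphi=\int_\Omega(\mathcal Ah-\nabla U\cdot\nabla h)\,\varphi .
\]
Hence (N) yields $\int\delta|\nabla^2h|^2\le C$. In particular $v\in L^\infty_tW^{1,1}_\loc(\Omega)$, with $|\nabla v|\le C(|\nabla^2h|+|\nabla h|^2)$. A Lipschitz domain satisfies $|\{0<\delta<r\}|\le Cr$. So, by Cauchy--Schwarz, for small $r$,
\[
V_0(r)\le C+C\Big(\int_{\{\delta>r\}}\frac{dx}{\delta}\Big)^{1/2}\le C\sqrt{\log(1/r)} .
\]
Thus $\Lambda_0(v)=0$. Since $p$ is bounded below, Theorem \ref{thm:A} applies, including the last assertion of (iii). It applies equally to the time-reversed pair.
\end{proof}

\subsection{The collar hypothesis can fail}

Corollary \ref{cor:diff} cannot be obtained from (F2). That second derivatives need not be integrable in Lipschitz domains is known for the Dirichlet problem \cite[Theorem 1.2(b)]{JK95}. We give a version for the Neumann heat kernel. As in Costabel's example \cite{Costabel}, too much regularity would force the solution to be constant on the boundary.

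\begin{proposition}\label{prop:notBV}
There is a bounded Lipschitz domain $\Omega\subset\R^2$ with the following property. For reflected Brownian motion started at any $y\in\partial\Omega$, the velocity $v_t$ has infinite variation on every collar of $\partial\Omega$, for all $t$ outside a discrete subset of $(0,\infty)$.
\end{proposition}

\begin{proof}
Rudin \cite{Rudin} constructed a bounded holomorphic function $F$ on the unit disc $\mathbb D$ such that $\int_0^1|F'(re^{i\vartheta})|\dd r=\infty$ for a.e.\ $\vartheta$. In particular $F'$ is not integrable near any point of $\partial\mathbb D$. Normalise so that $|F|\le1/10$, and let $\Psi'=1+F$. Then $\Psi-\mathrm{id}$ is $\frac1{10}$-Lipschitz. So $\Psi$ is a bi-Lipschitz conformal map onto a Lipschitz domain $\Omega$.

Take $U=0$, $\sigma=1$ and $h=k_\tau(\cdot,y)$ with $\tau=t/2$. By (K) and the semigroup property, $\Delta h$ is bounded. By conformal invariance, $\tilde h=h\circ\Psi$ solves a homogeneous Neumann problem in $\mathbb D$ with bounded right-hand side. Hence $\tilde h\in W^{2,3}(\mathbb D)\subset C^1(\bar{\mathbb D})$.

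Suppose that $v_t$, which is smooth in $\Omega$, has finite variation on a collar. Since $c\le h\le C$ and $\nabla h\in L^2$, it follows that $\nabla^2h\in L^1(\Omega)$. With $\partial$ the complex derivative,
\[
\partial^2\tilde h=\big((\partial^2h)\circ\Psi\big)(\Psi')^2+\frac{F'}{\Psi'}\,\partial\tilde h .
\]
Therefore $|F'||\nabla\tilde h|\in L^1(\mathbb D)$. As $\nabla\tilde h$ is continuous, it vanishes on $\partial\mathbb D$. So $h$ is constant on $\partial\Omega$.

Fix $x\in\partial\Omega\setminus\{y\}$. The function $\tau\mapsto k_\tau(y,y)-k_\tau(x,y)$ is real analytic on $(0,\infty)$ by the spectral theorem, and positive for small $\tau$ by (K). Its zeros are therefore isolated, which proves the proposition.
\end{proof}

%=====================================================================
\section{Discussion and extensions}\label{sec:disc}
%=====================================================================

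For the standard reflected models, Corollary \ref{cor:diff} shows that the exact probability-flow sampler needs neither a reflection step nor any smoothness of the domain beyond the Lipschitz condition. Early stopping is still required in general, as shown in \cite[Section 5.2]{Cont}. We have not treated non-gradient drifts in Lipschitz domains.

The condition $\Lambda_\beta(v)=0$ is optimal as a growth condition, but it is not necessary for an individual field. The boundary current of \cite[Theorem B]{Cont} has $p\asymp\delta$ and $0<\Lambda_1(v)<\infty$, and almost all of its trajectories avoid the boundary. Fields satisfying \eqref{eq:fluxcrit} may have arbitrary growth. The counterexamples \eqref{eq:junction} are unbounded, as both Theorem \ref{thm:A} and \cite[Theorem A]{Cont} allow. By \cite{CDS}, boundedness of $v$ cannot replace a condition at the boundary.

Absolute continuity of the divergence plays no part in Theorem \ref{thm:B}. It enters parts (i) and (ii) of Theorem \ref{thm:A} only through the interior uniqueness of Theorem \ref{thm:ACF}, and any other hypothesis giving that conclusion in both time directions would serve. For interior uniqueness with singular divergence see \cite{BB,ABRV}.

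\begin{thebibliography}{99}

\bibitem{Aiz} M. Aizenman, A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$, \emph{Duke Math. J.} 45 (1978), 809--813.

\bibitem{Amb04} L. Ambrosio, Transport equation and Cauchy problem for $BV$ vector fields, \emph{Invent. Math.} 158 (2004), 227--260.

\bibitem{Amb08} L. Ambrosio, Transport equation and Cauchy problem for non-smooth vector fields, in \emph{Calculus of Variations and Nonlinear Partial Differential Equations}, Lecture Notes in Math. 1927, Springer, 2008, 1--41.

\bibitem{ABRV} L. Ambrosio, S. Bianchini, F. Renzi and F. Vitillaro, Non-branching properties of regular Lagrangian flows and well posedness of the continuity equation in the class of nonnegative solutions, arXiv:2610.17129.

\bibitem{ACF} L. Ambrosio, M. Colombo and A. Figalli, Existence and uniqueness of maximal regular flows for non-smooth vector fields, \emph{Arch. Ration. Mech. Anal.} 218 (2015), 1043--1081.

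\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BB} S. Bianchini and P. Bonicatto, A uniqueness result for the decomposition of vector fields in $\R^d$, \emph{Invent. Math.} 220 (2020), 255--393.

\bibitem{Cont} R. Cont, Reflected diffusions, no-flux continuity equations and confined Lagrangian flows in bounded domains, arXiv:2607.28344.

\bibitem{Costabel} M. Costabel, On the limit Sobolev regularity for Dirichlet and Neumann problems on Lipschitz domains, \emph{Math. Nachr.} 292 (2019), 2165--2173.

\bibitem{CDL} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008), 15--46.

\bibitem{CDRIN} G. Crippa, L. De Rosa, M. Inversi and M. Nesi, Normal traces and applications to continuity equations on bounded domains, arXiv:2405.11486.

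\bibitem{CDS} G. Crippa, C. Donadello and L. V. Spinolo, Initial-boundary value problems for continuity equations with $BV$ coefficients, \emph{J. Math. Pures Appl.} 102 (2014), 79--98.

\bibitem{Dahlberg} B. E. J. Dahlberg, Weighted norm inequalities for the Lusin area integral and the nontangential maximal functions for functions harmonic in a Lipschitz domain, \emph{Studia Math.} 67 (1980), 297--314.

\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.

\bibitem{Fishman} N. Fishman, L. Klarner, V. De Bortoli, E. Mathieu and M. Hutchinson, Diffusion models for constrained domains, \emph{Trans. Mach. Learn. Res.} (2023).

\bibitem{GSC} P. Gyrya and L. Saloff-Coste, \emph{Neumann and Dirichlet Heat Kernels in Inner Uniform Domains}, Ast\'erisque 336, 2011.

\bibitem{JK81} D. Jerison and C. E. Kenig, The Neumann problem on Lipschitz domains, \emph{Bull. Amer. Math. Soc.} 4 (1981), 203--207.

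\bibitem{JK95} D. Jerison and C. E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, \emph{J. Funct. Anal.} 130 (1995), 161--219.

\bibitem{LouErmon} A. Lou and S. Ermon, Reflected diffusion models, in \emph{Proceedings of the 40th International Conference on Machine Learning}, 2023.

\bibitem{MS} E. Miot and N. Sharples, On solutions of the transport equation in the presence of singularities, arXiv:2006.09200.

\bibitem{Rudin} W. Rudin, The radial variation of analytic functions, \emph{Duke Math. J.} 22 (1955), 235--242.

\end{thebibliography}

\end{document}
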